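\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\XN}{[X]^N_n}

\begin{document}
\title{On spectral distribution of high dimensional covariation matrices with state dependent volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the empirical covariation matrix of an $N$-dimensional It\^o process observed at $n$ equidistant times, with $N$ and $n$ of the same order. The spot covariance is a measurable function of time and of a $D$-dimensional It\^o process with bounded coefficients and ellipticity constant $\lambda$. The two processes may be driven by the same Brownian motion. For bounded spot covariance and a drift of norm $O(\sqrt N)$, we show that smooth linear spectral statistics obey a pathwise Mar\v{c}enko--Pastur equation up to an error of order $\sqrt{N+H}/N$, where $H=D\log(e/\lambda)$. For $\lambda\le1/2$ and $H\le N^2$ this order is attained within the class. In particular, uniformly elliptic diffusions with measurable coefficients satisfying these bounds obey the equation up to $O(N^{-1/2})$. When $H=o(N^2)$ we deduce convergence of the spectral distribution in probability, under uniform integrability and a mixed moment condition. The convergence is almost sure if $H=o(N^2/\log^2N)$. This extends a theorem of Heinrich and Podolskij on bounded, piecewise constant volatility that is independent of the Brownian motion.

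\medskip
{\it Keywords}: diffusion processes, Krylov's estimate, leverage effect, random matrices.

{\it AMS 2020 Subject Classification}: 60B20, 60H05, 60J60, 62H12.
\end{abstract}

\section{Introduction}

The work of Mar\v{c}enko and Pastur \cite{MP} describes the eigenvalues of a sample covariance matrix whose dimension is comparable to the sample size. Most of the theory built on it, for which we refer to \cite{BS}, concerns independent observations. The increments of a diffusion are of a different kind, since each of them may change the covariance of all later ones. This paper determines how much of this feedback the theory tolerates.

Let $(\Omega,\F,(\F_t)_{t\in[0,1]},\PP)$ be a filtered probability space with a Brownian motion $W$ of any finite dimension. We consider an $\R^N$-valued It\^o process and its empirical covariation matrix,
\[
X_t=X_0+\int_0^tb_s\,ds+\int_0^tf_s\,dW_s,\qquad
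\XN=\sum_{j=1}^n\big(X_{\frac jn}-X_{\frac{j-1}n}\big)\big(X_{\frac jn}-X_{\frac{j-1}n}\big)^*.
\]
Here $A^*$ is the adjoint of $A$. We write $\|A\|$ for the operator norm and $F^A$ for the empirical distribution of the eigenvalues of a symmetric matrix $A$. On the spot covariance $\Sigma_t=f_tf_t^*$ we impose the following structure.

\medskip\noindent
{\bf Condition (A).} We have $\Sigma_t=a(t,Z_t)$, where $a$ is an $\F_0\otimes\mathcal B([0,1]\times\R^D)$-measurable function with positive semidefinite values, and $Z_t=Z_0+\int_0^t\beta_sds+\int_0^t\gamma_sdW_s$ is an $\R^D$-valued It\^o process with
\begin{equation}\label{ell}
\tr(\gamma_t\gamma_t^*)+|\beta_t|^2\le D,\qquad \det(\gamma_t\gamma_t^*)\ge\lambda^D
\end{equation}
for some $\lambda\in(0,1]$. We set $H=D\log(e/\lambda)$.

\medskip
The first inequality in \eqref{ell} fixes the scale of $Z$. The function $a$ need not be continuous, its values need not commute, and $Z$ need not be Markov. All these objects may depend on $N$.

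Heinrich and Podolskij \cite[Theorem 1.1]{HP} treat the case where $b=0$ and $f$ is a step function on a fixed partition, with uniformly bounded values $T_1,\dots,T_m$ that are independent of $W$. They prove that $F^{\XN}$ converges almost surely when $N/n\to c\in(0,\infty)$, provided the mixed moments of the $T_lT_l^*$ converge to non-random limits, and they compute the limiting moments. Their model satisfies (A) with $H=1$: one includes the $T_l$ in $\F_0$ and lets $a$ ignore its second argument. Bounded volatility that is independent of $W$ is by now well understood \cite{WCDS,MWY,L}. The closest results with dependence that we know of concern a scalar factor driven by $o(N)$ coordinates of $W$ \cite{ZL}, or observations with a short range of dependence \cite{Y1}. Neither covers a general equation $dX_t=\sigma(t,X_t)dW_t$.

Put $I_j=(\frac{j-1}n,\frac jn]$ and $C_j=\int_{I_j}\Sigma_t\,dt$. Let $\mu_N$ be the probability measure on $[0,\infty)$ with Stieltjes transform $N^{-1}\tr Q(z)$, where
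\begin{equation}\label{mp}
Q(z)=\Big(\sum_{j=1}^n\frac{C_j}{1+\tr(C_jQ(z))}-z\Big)^{-1}.
\end{equation}
The precise definition is in section \ref{defs}. Since \eqref{mp} is solved along the realized volatility path, $\mu_N$ is random. For a test function $\varphi$ we write
\[
\Delta(\varphi)=\int\varphi\,dF^{\XN}-\int\varphi\,d\mu_N .
\]
Our main result gives the worst case order of this error.

\begin{theo}\label{th1}
Let $\kappa\ge2$ and $\kappa^{-1}\le N/n\le\kappa$.

\noindent(a) Assume (A), $\|\Sigma_t\|\le\kappa$ and $\int_0^1|b_t|^2dt\le\kappa N$. For every $\varphi\in C_c^\infty(\R)$ there is a constant $K$, depending only on $\kappa$ and $\varphi$, such that for all $y\ge1$
\begin{equation}\label{upper}
\E|\Delta(\varphi)|\le K\frac{\sqrt{N+H}}N,\qquad
\PP\Big(|\Delta(\varphi)|>Ky\frac{\sqrt{N+H}}N\Big)\le3e^{-y}.
\end{equation}
(b) There are $\varphi\in C_c^\infty(\R)$, $k_0>0$ and $N_0$, depending only on $\kappa$, with the following property. For all $N\ge N_0$, $D\ge1$ and $\lambda\in(0,1/2]$ there is a model satisfying (A), with $b=0$ and $\frac12I\le\Sigma_t\le\frac32I$, in which
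\[
\E\Delta(\varphi)\ge k_0\min\Big(1,\frac{\sqrt{N+H}}N\Big).
\]
\end{theo}

For example, let $X$ be any weak solution of
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad \kappa^{-1}I\le\sigma\sigma^*\le\kappa I,\quad|b|^2\le\kappa N,
\end{equation}
with Borel coefficients. Then (A) holds with $Z=X/\sqrt{2\kappa}$, $D=N$ and $\lambda=1/(2\kappa^2)$. Hence $\E|\Delta(\varphi)|\le KN^{-1/2}$.

The second result is a limit theorem in which $\|\Sigma_t\|$ may be unbounded. The matrices $\Sigma_t\wedge\kappa$ and $(\Sigma_t-\kappa)_+$ are defined by functional calculus, and we set $\bar\Sigma^\kappa_t=n\int_{I_j}(\Sigma_s\wedge\kappa)\,ds$ for $t\in I_j$.

\begin{theo}\label{th2}
Consider models indexed by $N$ on a common probability space, with $N/n\to c\in(0,\infty)$. Assume (A) with $H=o(N^2)$, and

\noindent(i) almost surely, $\int_0^1|b_t|^2dt=o(N^2)$ and
$\displaystyle\lim_{\kappa\to\infty}\limsup_{N\to\infty}\frac1N\int_0^1\tr(\Sigma_t-\kappa)_+\,dt=0$.

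\noindent Then the L\'evy distance between $F^{\XN}$ and $\mu_N$ tends to $0$ in probability. Assume in addition that

\noindent(ii) for all large integers $\kappa$, all $k\ge1$ and all $t_1,\dots,t_k$ in a fixed subset of $[0,1]$ of full measure, the limit
\[
M_\kappa(t_1,\dots,t_k)=\lim_{N\to\infty}\frac1N\tr\big(\bar\Sigma^\kappa_{t_1}\cdots\bar\Sigma^\kappa_{t_k}\big)
\]
exists almost surely.

\noindent Then $F^{\XN}$ converges weakly, in probability, to a possibly random probability measure $F$. It is the weak limit, as $\kappa\to\infty$, of the compactly supported laws $F_\kappa$ with moments
\begin{equation}\label{mom}
\int x^kF_\kappa(dx)=\sum_{\pi\in NC(k)}c^{\,k-|\pi|}\int_{[0,1]^\pi}\prod_{V\in\pi^c}M_\kappa\big((t_{\pi(i)})_{i\in V}\big)\,dt .
\end{equation}
If $H=o(N^2/\log^2N)$, both convergences in $N$ hold almost surely.
\end{theo}

Section \ref{sec2} compares these results with earlier work, comments on the assumptions and explains the notation in \eqref{mom}. Section \ref{sec3} contains the proofs.

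\section{Related problems and remarks}\label{sec2}

\subsection{Limit theory in fixed dimension}

For fixed $N$, the matrix $\XN$ converges in probability to $\int_0^1\Sigma_tdt$ however $f$ depends on $W$. Under mild conditions the stable central limit theorem is also insensitive to this dependence; see \cite{JP}. Theorem \ref{th1} shows that in high dimension a similar insensitivity holds as long as $H=o(N^2)$, and can fail when $H$ is of order $N^2$.

\subsection{Limit theory when $N$ and $n$ are comparable}

For constant $\Sigma$, \eqref{mp} is the classical equation of \cite{MP,S}. For independent observations with different deterministic covariances it appears in \cite{WCDS}. Mei, Wang and Yao \cite{MWY} obtain limits for asymptotically commuting covariances and apply them to diffusions. Louart \cite{L} proves non-asymptotic bounds for independent observations without commutativity. For Gaussian observations with bounded covariances his error for the Stieltjes transform is $O(1/N)$. Thus the equation itself is known, and for volatility independent of $W$ a better rate than \eqref{upper} is available. What is new in Theorem \ref{th1} is the dependence on $W$. By part (b), it slows the rate to $N^{-1/2}$ already for $D=1$.

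Zheng and Li \cite[Proposition 5]{ZL} take $f_t$ to be a scalar process times a fixed matrix, and allow the scalar to depend on $o(N)$ coordinates of $W$. Yaskov \cite[Theorem 3.1]{Y1} admits random covariance matrices, assuming among other things that the pairs formed by the observations and these matrices are $m$-dependent with $m=o(n/\log n)$. See also \cite{Y2} on Gram matrices under partial dependence. Condition (A) does not restrict the range of dependence. Ding and Zheng \cite{DZ} show that feedback can change the spectrum, compared with the i.i.d.\ case, in BEKK models. There the state variable is a full $N\times N$ matrix.

\subsection{Remarks on the conditions}

The setting of \cite{HP} is covered by Theorem \ref{th2}, with almost sure convergence. Indeed, $H=1$, the truncation has no effect for large $\kappa$, and $\bar\Sigma_t^\kappa=\Sigma_t$ for large $n$ unless $t$ is a partition point.

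The norm bound assumed in \cite{HP} can be replaced by determinacy. Suppose that their mixed moment condition holds and that, for each $l$, the limiting moments of $T_lT_l^*$ determine a unique law $\nu_l$ on $\R$. Then (i) follows from $(x-\kappa)_+\le x^2/\kappa$. By a theorem of M.~Riesz \cite[Section 2.3]{Ak}, polynomials are dense in $L^2(\nu_l)$. In the trace in (ii), replace the factors $(T_lT_l^*)\wedge\kappa$ by polynomials $P(T_lT_l^*)$, one at a time. By H\"older's inequality for traces, the upper limit of the error in each step is at most $\|x\wedge\kappa-P\|_{L^2(\nu_l)}$ times a constant depending on the polynomials chosen earlier. The total error can therefore be made arbitrarily small, which proves (ii).

Condition (A) does not restrict the set of values of $\Sigma_t$. In \eqref{sde}, the range of $\sigma\sigma^*$ may contain every matrix between $\kappa^{-1}I$ and $\kappa I$. The restriction comes from the noise in $Z$, which prevents the state from recording too much about the past. For fixed $\lambda$, each of the $N$ components of $X$ may have $o(N)$ volatility factors of its own.

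Theorem \ref{th1}(b) concerns the whole class (A). We do not claim that $N^{-1/2}$ is optimal within the subclass \eqref{sde}, or that the logarithm in the almost sure statement is needed.

\subsection{Definition of $\mu_N$ and of the moments}\label{defs}

Let $\C^+$ be the open upper half plane and $\im A=(A-A^*)/2\ii$. We use the following result from \cite{HRS} and \cite[Proposition 2.1]{AEK}.

\begin{theo}\label{mde}
Let $\mathcal S$ be a linear map on $\C^{d\times d}$ which preserves positive semidefiniteness and is self-adjoint for the trace inner product. For $w\in\C^+$ the equation $-\mathbf M^{-1}=w+\mathcal S(\mathbf M)$ has a unique solution with $\im\mathbf M>0$. It is of the form $\mathbf M(w)=\int(x-w)^{-1}\mathbf V(dx)$, where $\mathbf V$ is a positive matrix valued measure of total mass $I$, supported in $\{x^2\le4\|\mathcal S\|\}$.
\end{theo}

Here $\|\mathcal S\|$ is induced by the operator norm, and it equals $\|\mathcal S(I)\|$ by positivity. Take $d=N+n$. If $A$ has upper left $N\times N$ block $A'$, let $\mathcal S(A)$ be block diagonal with blocks $\sum_jA_{N+j,N+j}C_j$, $\tr(C_1A'),\dots,\tr(C_nA')$. The solution is block diagonal with blocks $\Lambda,g_1,\dots,g_n$, where
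\begin{equation}\label{sys}
\Lambda=-\Big(w+\sum_jg_jC_j\Big)^{-1},\qquad g_j=-\big(w+\tr(C_j\Lambda)\big)^{-1}.
\end{equation}
Uniqueness gives $\mathbf M(-\bar w)=-\mathbf M(w)^*$, so $N^{-1}\tr\Lambda$ is the Stieltjes transform of a symmetric law. We define $\mu_N$ as the image of this law under $x\mapsto x^2$. Then $Q(w^2)=\Lambda(w)/w$ solves \eqref{mp}. If $\|\Sigma_t\|\le\kappa$ and $N/n\le\kappa$ with $\kappa\ge1$, then $\mu_N$ is supported in $[0,4\kappa^2]$.

As in \cite{NS}, $NC(k)$ is the set of non-crossing partitions of $\{1,\dots,k\}$. For $\pi\in NC(k)$, $|\pi|$ is the number of blocks and $\pi(i)$ is the block containing $i$. In \eqref{mom} there is one time variable for each block. The Kreweras complement $\pi^c$ is the coarsest partition of the primed points in $1<1'<\dots<k<k'$ whose union with $\pi$ is non-crossing. We drop the primes and list each block in increasing order.

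\section{Proof}\label{sec3}

The usual proofs remove one observation and use its independence of the others. Here this is not possible. We proceed in three steps.

First, Krylov's estimate shows that the conditional law of $\Sigma_s$ at a random future time $s$ is controlled by a measure that is known at time $0$. Second, this yields a bound for quadratic forms in the increments whose matrices depend on $k$ future values of $\Sigma$, at a cost that is polynomial in $k$. Third, we replace the increments by their covariances one at a time, and expand the resulting resolvents in a series whose $k$-th term involves only $k$ future values.

Following the resolvent as observations are added is an idea of \cite{MP}. The second step weighs concentration against a change of measure, as is done for selection bias in \cite{RZ}. Sections \ref{s:lim} and \ref{s:low} prove Theorem \ref{th2} and the lower bound.

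Throughout, $K$ denotes constants that depend only on $\kappa$ and $\varphi$. By shifting the argument of $a$ we may assume $Z_0=0$.

\subsection{Occupation times of $Z$}

The next lemma is Krylov's estimate \cite[Chapter 2]{Kr}. We need to control the constant as $D$ grows, so we give a proof. It uses optimal transport, in the spirit of the determinant inequalities of \cite{Se}.

\begin{lem}\label{kry}
Assume \eqref{ell}. For $t\in[0,1]$ and every $\F_t\otimes\mathcal B([0,1]\times\R^D)$-measurable $g\ge0$,
\[
\E\Big[\int_t^1g(s,Z_s)\,ds\,\Big|\,\F_t\Big]\le\frac3\lambda\,\|g\|_{L^{D+1}([0,1]\times\R^D)}.
\]
\end{lem}

\begin{proof}
Let $\mathcal Q=[-\frac12,\frac12]^D$, and let $p>0$ be a probability density on $\R^D$ with finite second moment. By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vi}, there is a convex function $\phi$ whose gradient maps $p(x)dx$ to the uniform law on $\mathcal Q$, and whose pointwise (Aleksandrov) Hessian satisfies $\det\nabla^2\phi=p$ almost everywhere. This function is $\sqrt D/2$-Lipschitz. Let $\chi^\star$ denote the Legendre transform of $\chi$. Young's inequality shows that
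\[
\mathcal W(p):=\int x^*\nabla\phi(x)\,p(x)\,dx=\min_\chi\Big\{\int\chi p+\int_{\mathcal Q}\chi^\star\Big\},
\]
where $\chi$ runs over Lipschitz convex functions, and that the minimum is attained at $\phi$.

Fix an event in $\F_t$ of positive probability and work conditionally on it. Let $\zeta$ be the density of $\mathcal N(0,\varepsilon I)$. For $s\ge t$ put $p_s(x)=\E\zeta(x-Z_s)$, and let $\phi_s$ be the corresponding convex function. The distributional Hessian of a convex function dominates its pointwise Hessian. Hence, for $\Gamma\ge0$ with $\det\Gamma\ge\lambda^D$, the arithmetic-geometric mean inequality gives
\[
\tr\big(\Gamma\nabla^2(\zeta*\phi_v)\big)\ge\zeta*\tr(\Gamma\nabla^2\phi_v)\ge D\lambda\,\zeta*p_v^{1/D}.
\]
Also $|\beta_s^*\nabla(\zeta*\phi_v)|\le D/2$. For $t\le u<v\le1$, It\^o's formula now yields
\[
\mathcal W(p_v)-\mathcal W(p_u)\ge\int\phi_v(p_v-p_u)
=\E\big[\zeta*\phi_v(Z_v)-\zeta*\phi_v(Z_u)\big]
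\ge\frac D2\int_u^v\Big(\lambda\int p_sp_v^{1/D}dx-1\Big)ds.
\]
On the other hand,
\[
\mathcal W(p_1)-\mathcal W(p_t)\le\int\phi_t(p_1-p_t)\le\frac{\sqrt D}2\,\E|Z_1-Z_t|\le D.
\]
Sum the first bound over a partition of $[t,1]$ and let the mesh tend to $0$. Since $p_s(x)$ is continuous in $s$, Fatou's lemma gives $\int_t^1\int p_s^{1+1/D}dx\,ds\le3/\lambda$.

H\"older's inequality and the limit $\varepsilon\to0$ prove the claim for deterministic continuous $g$ with compact support. Apply it to a countable dense family of such $g$. It follows that a regular version of the conditional occupation measure of $(s,Z_s)_{s\ge t}$ almost surely has a density of $L^{1+1/D}$-norm at most $3/\lambda$. The claim for general $g$ follows from H\"older's inequality.
\end{proof}

\subsection{Quadratic forms with anticipating matrices}

In this subsection and the next, $b=0$, $\kappa^{-1}\le N/n\le\kappa$, and $\Sigma$ takes values in the set $\mathbb S$ of real positive semidefinite matrices of norm at most $\kappa$. Instead of (A) we assume that there are $q\ge1$ and an $\F_0$-measurable random probability measure $\rho$ on $\mathbb S$ such that
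\begin{equation}\label{occ}
\E\Big[\int_t^1g(\Sigma_s)\,ds\,\Big|\,\F_t\Big]\le2\|g\|_{L^q(\rho)}
\end{equation}
for all $t$ and all $\F_t\otimes\mathcal B(\mathbb S)$-measurable $g\ge0$. For a function $g$ of $l$ matrices with the same measurability, this implies
\begin{equation}\label{iter}
\E\int_{(t,1]^l}g(\Sigma_{s_1},\dots,\Sigma_{s_l})\,ds\le l!\,2^l\,\E\|g\|_{L^q(\rho^{\otimes l})}.
\end{equation}
To see it, split the cube into $l!$ simplices. On $\{s_1<\dots<s_l\}$ apply \eqref{occ} to the integral over $s_l$, conditionally on $\F_{s_{l-1}}$, and continue downwards.

Put $x_j=\int_{I_j}f_s\,dW_s$ and $Y_j=x_jx_j^*-C_j$. Note that $\|C_j\|\le\kappa/n$ and $\tr C_j\le\kappa^2$. The next lemma does not use \eqref{occ}.

\begin{lem}\label{quad}
Let $\Phi$ be an $\F_{(j-1)/n}$-measurable complex matrix with $\|\Phi\|\le1$. Then
\[
\E\big[e^{\theta|\tr(Y_j\Phi)|}\,\big|\,\F_{(j-1)/n}\big]\le4e^{32\kappa^3\theta^2/n},\qquad0\le\theta\le\frac n{12\kappa}.
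\]
\end{lem}

\begin{proof}
All expectations are conditional on $\F_{(j-1)/n}$. The real and imaginary parts of $\tr(Y_j\Phi)$ have the form $L=\tr(Y_jA)$, with $A$ real symmetric and $\|A\|\le1$. So it suffices to show $\E e^{\theta L}\le e^{8\kappa^3\theta^2/n}$ for $|\theta|\le n/(6\kappa)$.

Let $x(t)=X_t-X_{(j-1)/n}$. By It\^o's formula $L=2\int_{I_j}x(t)^*Af_t\,dW_t$, so $\langle L\rangle\le4\kappa\int_{I_j}|x(t)|^2dt$. Put $\alpha=8\kappa\theta^2/n$. Since $\E e^{2\theta L-2\theta^2\langle L\rangle}\le1$, the inequalities of Cauchy--Schwarz and Jensen give
\[
(\E e^{\theta L})^2\le\E e^{2\theta^2\langle L\rangle}\le n\int_{I_j}\E e^{\alpha|x(t)|^2}dt .
\]
For $v\in\R^N$ we have $\E e^{v^*x(t)}\le e^{\kappa|v|^2/2n}$. Integrating $v$ against $\mathcal N(0,2\alpha I)$ gives $\E e^{\alpha|x(t)|^2}\le(1-2\alpha\kappa/n)^{-N/2}$. As $2\alpha\kappa/n\le1/2$, this is at most $e^{2\alpha\kappa N/n}\le e^{16\kappa^3\theta^2/n}$.
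\end{proof}

Taking $\Phi=I$ and $\theta=n/(12\kappa)$, we find $K_0=K_0(\kappa)$ such that
\[
\Omega_0=\{\max_j|x_j|^2\le K_0\}\qquad\text{satisfies}\qquad\PP(\Omega_0^c)\le e^{-N}.
\]
Write $\Sigma^j_s=\Sigma_s1_{\{s>j/n\}}$ for the volatility after the $j$-th observation.

\begin{lem}\label{dec}
Let $k\ge0$ and let $v$ run over a set with at most $4^k$ elements. Let $\Phi^v_j:\Omega\times\mathbb S^k\to\C^{N\times N}$ be $\F_{(j-1)/n}\otimes\mathcal B(\mathbb S^k)$-measurable, with $\|\Phi_j^v\|\le1$. For $s\in[0,1]^k$ put
\[
U(s)=\max_v\sum_{j=1}^n\big|\tr\big(Y_j\Phi_j^v(\Sigma^j_{s_1},\dots,\Sigma^j_{s_k})\big)\big|.
\]
Then $\big\|1_{\Omega_0}\int U(s)\,ds\big\|_{L^p}\le K(k+1)^2\sqrt{N+pq}$ for all $p\ge1$.
\end{lem}

\begin{proof}
A dyadic interval is a set $J=\{(m-1)2^r+1,\dots,m2^r\}\subset\{1,\dots,n\}$. We put $t_J=\max J/n$. For $S\subset\{1,\dots,k\}$ and $A=(A_i)_{i\in S}\in\mathbb S^S$ let
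\[
\Xi_{J,v,S}(A)=\sum_{j\in J}|\tr(Y_j\Phi^v_j(A))|,
\]
where the arguments with index outside $S$ are set to $0$. For $\delta=2^r/n\le1$, let $U_\delta(s)$ be the maximum of $\Xi_{J,v,S}((\Sigma_{s_i})_{i\in S})$ over all $(J,v,S)$ such that $|J|=\delta n$ and $s_i>t_J$ for all $i\in S$.

As $j$ varies, the set $\{i:s_i>j/n\}$ takes at most $k+1$ values. Let $m$ be the last $j$ at which it takes a given value $S$. Then $\{1,\dots,m\}$ is a union of dyadic intervals of different lengths, and each of them has $t_J<s_i$ for $i\in S$. Hence
\begin{equation}\label{dy}
U(s)\le(k+1)\sum_\delta U_\delta(s).
\end{equation}

Let $0\le\theta\le n/(12\kappa)$, $K_1=32\kappa^3$ and $|J|=\delta n$. For every $\F_0$-measurable $A$, successive conditioning and Lemma \ref{quad} give $\E e^{\theta\Xi_{J,v,S}(A)}\le4^{\delta n}e^{K_1\delta\theta^2}$. The measure $\rho^{\otimes|S|}$ is the image of the uniform law on $[0,1]$ under an $\F_0\otimes\mathcal B([0,1])$-measurable map. So the same bound holds for $\E\int e^{\theta\Xi_{J,v,S}}d\rho^{\otimes|S|}$.

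Let $\bar\PP=\PP\otimes ds$. There are at most $8^k/\delta$ triples $(J,v,S)$. We apply \eqref{iter} at time $t_J$ to $g=e^{\theta\Xi_{J,v,S}/q}$, and then Jensen's inequality, to get
\[
\bar\E\,e^{\theta U_\delta/q}\le\frac{16^kk!}\delta\big(4^{\delta n}e^{K_1\delta\theta^2}\big)^{1/q}.
\]
For $u\ge0$ put $T=2\delta n+q\big(u+\log(16^kk!/\delta)\big)$. If $\sqrt{T/\delta}\le n/(12\kappa)$, Markov's inequality with $\theta=\sqrt{T/\delta}$ gives
\[
\bar\PP\big(U_\delta>(K_1+1)\sqrt{\delta T}\big)\le e^{-u}.
\]
Otherwise $\delta n\le12\kappa\sqrt{\delta T}$, and on $\Omega_0$ we use the trivial bound $U_\delta\le(K_0+\kappa^2)\delta n$. In both cases $\bar\PP(1_{\Omega_0}U_\delta>K\sqrt{\delta T})\le e^{-u}$. Therefore
\[
\|1_{\Omega_0}U_\delta\|_{L^p(\bar\PP)}\le K(k+1)\sqrt{\delta\log(e/\delta)}\,\sqrt{N+pq}.
\]
The sum of $\sqrt{\delta\log(e/\delta)}$ over our values of $\delta$ is bounded by an absolute constant. The lemma follows from \eqref{dy} and Jensen's inequality in $s$.
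\end{proof}

\subsection{Approximation of the resolvent}

Fix $w\in\C^+$ with $\eta=\im w\le1$. We repeatedly use the following fact: if $\im A\ge\eta I$, then $\|A^{-1}\|\le1/\eta$ and $\im(-A^{-1})>0$. In particular $\|\Lambda\|\le1/\eta$ and $|g_j|\le1/\eta$.

We begin with a stability bound for \eqref{sys}. Weighting by imaginary parts, as in its proof, is a standard device for such equations; compare \cite{AEK}.

\begin{lem}\label{stab}
Let $h_j\in\C^+$ with $|h_j|\le1/\eta$. Put $G_0=-(w+\sum_jh_jC_j)^{-1}$, and define $d_j$ by
\[
-1/h_j=w+\tr(C_jG_0)+d_j .
\]
Then $|\tr(\Lambda-G_0)|\le K\eta^{-5}\sum_j|d_j|$.
\end{lem}

\begin{proof}
Let $e_j=|g_j-h_j|$. From $\Lambda-G_0=\sum_l(g_l-h_l)\Lambda C_lG_0$ we get
\begin{equation}\label{diff}
\frac{e_j}{|g_jh_j|}\le\sum_le_l\,\|C_j^{1/2}\Lambda C_l^{1/2}\|_{\rm HS}\,\|C_l^{1/2}G_0C_j^{1/2}\|_{\rm HS}+|d_j|,
\end{equation}
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. Put $\alpha_l=\tr(C_l\im\Lambda)$ and $\alpha'_l=\tr(C_l\im G_0)$. The identities $\im\Lambda=\Lambda^*(\eta+\sum_j\im g_j\,C_j)\Lambda$ and $\im G_0=G_0(\eta+\sum_j\im h_j\,C_j)G_0^*$ imply
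\[
\sum_j\im g_j\,\|C_j^{1/2}\Lambda C_l^{1/2}\|_{\rm HS}^2\le\alpha_l,\qquad
\sum_j\im h_j\,\|C_l^{1/2}G_0C_j^{1/2}\|_{\rm HS}^2\le\alpha_l'.
\]
Moreover $\im g_j/|g_j|^2=\eta+\alpha_j$ and $\im h_j/|h_j|^2=\eta+\alpha_j'+\im d_j$. Multiply \eqref{diff} by $(\im g_j\im h_j)^{1/2}$, sum over $j$ and apply the Cauchy--Schwarz inequality. This gives
\[
\sum_je_j\sqrt{(\eta+\alpha_j)(\eta+\alpha'_j+\im d_j)}\le\sum_je_j\sqrt{\alpha_j\alpha_j'}+\eta^{-1}\sum_j|d_j|.
\]
On the left we use
\[
\sqrt{\eta+\alpha_j'+\im d_j}\ge\sqrt{\eta+\alpha_j'}-|d_j|/\sqrt\eta,\qquad
\sqrt{(\eta+\alpha_j)(\eta+\alpha_j')}\ge\eta+\sqrt{\alpha_j\alpha_j'}.
\]
Since $e_j\le2/\eta$ and $\eta+\alpha_j\le2\kappa^2/\eta$, we obtain $\eta\sum_je_j\le4\kappa\eta^{-2}\sum_j|d_j|$. Finally, $|\tr(\Lambda-G_0)|\le\kappa^2\eta^{-2}\sum_je_j$.
\end{proof}

\begin{lem}\label{res}
Let $G=w(\XN-w^2)^{-1}$. For all $p\ge1$,
\[
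\|1_{\Omega_0}\tr(G-\Lambda)\|_{L^p}\le K\eta^{-16}\sqrt{N+pq}.
\]
\end{lem}

\begin{proof}
{\it Step 1: a pathwise bound.} For $j=n,n-1,\dots,1$ define recursively
\[
R_j=-\Big(w-\frac1w\sum_{i<j}x_ix_i^*+\sum_{i>j}h_iC_i\Big)^{-1},\qquad h_j=-\frac1{w+x_j^*R_jx_j}.
\]
For $0\le j\le n$ put
\[
G_j=-\Big(w-\frac1w\sum_{i\le j}x_ix_i^*+\sum_{i>j}h_iC_i\Big)^{-1}.
\]
Since $-1/w\in\C^+$, induction shows that $h_j\in\C^+$ and that $|h_j|,\|R_j\|,\|G_j\|\le1/\eta$. We have $G_n=G$, and $G_0$ is as in Lemma \ref{stab}. The Sherman--Morrison formula and the resolvent identity give
\[
G_j=R_j+h_jR_jx_jx_j^*R_j,\qquad G_{j-1}=R_j+h_jR_jC_jG_{j-1}.
\]
Consequently $\|R_j-G_{j-1}\|\le\kappa\eta^{-3}/n$, and
\begin{equation}\label{tel}
G_j-G_{j-1}=h_jR_jY_jR_j+E_j,\qquad\|E_j\|\le\kappa^2\eta^{-5}/n^2 .
\end{equation}
The errors $d_j$ of Lemma \ref{stab} are
\[
d_j=\tr(Y_jR_j)+\tr\big(C_j(R_j-G_{j-1})\big)+\sum_{i<j}\tr\big(C_j(G_i-G_{i-1})\big).
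\]
Define
\[
\mathcal E=\sum_j\Big(|\tr(Y_jR_j)|+|\tr(Y_jR_j^2)|+\int_0^1|\tr(Y_jR_j\Sigma^j_sR_j)|\,ds\Big).
\]
Note that $\sum_{j>i}|\tr(C_jR_iY_iR_i)|\le\int_0^1|\tr(Y_iR_i\Sigma_s^iR_i)|\,ds$. By \eqref{tel}, both $\sum_j|d_j|$ and $|\tr(G-G_0)|$ are therefore at most $\eta^{-1}\mathcal E+K\eta^{-5}$. Lemma \ref{stab} yields
\begin{equation}\label{path}
|\tr(G-\Lambda)|\le K(\eta^{-6}\mathcal E+\eta^{-10}).
\end{equation}

{\it Step 2: expansion in the future volatility.} Put $\ell=2\kappa^2/\eta^3$ and
\[
P_j=\Big(w+\ii\ell-\frac1w\sum_{i<j}x_ix_i^*\Big)^{-1}.
\]
This matrix is $\F_{(j-1)/n}$-measurable, and $\|P_j\|\le1/(\ell+\eta)$. Let $h(s)=h_j$ for $s\in I_j$. These numbers lie in the rectangle $\mathcal R=[-1/\eta,1/\eta]+\ii[0,1/\eta]$. For $v\in\mathcal R$ and $A\in\mathbb S$, diagonalizing $A$ shows that
\[
\|\ii\ell-vA\|^2\le\ell^2+2\kappa^2/\eta^2\le(\ell+\eta/2)^2.
\]
Thus for $v\in\mathcal R^k$ the product
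\[
\Pi_j^v(A_1,\dots,A_k)=P_j(\ii\ell-v_1A_1)P_j\cdots(\ii\ell-v_kA_k)P_j
\]
has norm at most $\vartheta^k/\ell$, where $\vartheta=(\ell+\eta/2)/(\ell+\eta)\le1-\eta^4/(8\kappa^2)$. Since
\[
-R_j^{-1}=P_j^{-1}-\int_0^1\big(\ii\ell-h(s)\Sigma_s^j\big)\,ds,
\]
we have the convergent Neumann series
\begin{equation}\label{neu}
R_j=-\sum_{k\ge0}\int_{[0,1]^k}\Pi_j^{(h(s_1),\dots,h(s_k))}(\Sigma^j_{s_1},\dots,\Sigma^j_{s_k})\,ds.
\end{equation}

The vector $(h(s_1),\dots,h(s_k))$ depends on the whole path, but it does not depend on $j$. The function
\[
v\mapsto\sum_j\big|\tr\big(Y_j\Pi_j^v(\Sigma^j_{s_1},\dots,\Sigma^j_{s_k})\big)\big|
\]
is convex in each coordinate $v_i$. Its maximum over $\mathcal R^k$ is therefore attained at one of the $4^k$ points whose coordinates are corners of $\mathcal R$. So Lemma \ref{dec} applies to each term of \eqref{neu}, with $\Phi_j^v=\ell\vartheta^{-k}\Pi_j^v$.

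For $R_j^2$ and $R_j\Sigma^j_sR_j$ we expand both factors and argue in the same way. The term with indices $k,k'$ has $k+k'$, respectively $k+k'+1$, time variables. Altogether,
\[
\|1_{\Omega_0}\mathcal E\|_{L^p}\le K\sqrt{N+pq}\,\Big(\frac1\ell\sum_k(k+1)^2\vartheta^k+\frac1{\ell^2}\sum_{k,k'}(k+k'+2)^2\vartheta^{k+k'}\Big)\le K\eta^{-10}\sqrt{N+pq}.
\]
Inserting this into \eqref{path} completes the proof.
\end{proof}

We now pass to test functions. Let $\psi(x)=\varphi(x^2)$. Choose a smooth even function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$, and put
\[
\tilde\psi(x+\ii\eta)=\chi(\eta)\sum_{r=0}^{16}\psi^{(r)}(x)\frac{(\ii\eta)^r}{r!}.
\]
Then $\bar\partial\tilde\psi$ has compact support and $|\bar\partial\tilde\psi|\le K|\eta|^{16}$. The Helffer--Sj\"ostrand formula \cite[Section 2.2]{Da} states that $\psi(x)=\pi^{-1}\int_\C\bar\partial\tilde\psi(w)(x-w)^{-1}d^2w$. The functions $N^{-1}\tr G$ and $N^{-1}\tr\Lambda$ are the Stieltjes transforms of the symmetric laws whose images under $x\mapsto x^2$ are $F^{\XN}$ and $\mu_N$. Hence Lemma \ref{res} and Minkowski's inequality give $\|1_{\Omega_0}\Delta(\varphi)\|_{L^p}\le K\sqrt{N+pq}/N$. By Markov's inequality with $p=y$,
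\begin{equation}\label{tail}
\PP\Big(|\Delta(\varphi)|>K\frac{\sqrt{N+yq}}N\Big)\le2e^{-y},\qquad1\le y\le N.
\end{equation}

\subsection{Proof of Theorem \ref{th1}(a)}

For $N\times n$ matrices $A,B$, the Hoffman--Wielandt inequality for singular values and the rank inequality \cite[Appendix A]{BS} give
\begin{equation}\label{pert}
\Big|\int\varphi\,d(F^{AA^*}-F^{BB^*})\Big|\le K_\varphi\min\Big(\frac{\|A-B\|_{\rm HS}}{\sqrt N},\frac{\operatorname{rank}(A-B)}N\Big),
\end{equation}
where $K_\varphi$ depends only on $\varphi$. Removing the drift changes the matrix of increments by at most $(n^{-1}\int_0^1|b_t|^2dt)^{1/2}\le\kappa$ in Hilbert--Schmidt norm. So we may assume $b=0$. We may also replace $a$ by $a\wedge\kappa$. As $|\Delta(\varphi)|\le2\|\varphi\|_\infty$, the tail bound in \eqref{upper} is trivial for $y>N$.

Fix $y\in[1,N]$. Let $\tau$ be the first exit time of $Z$ from the open ball $B$ of radius $3\sqrt{yD}$ around $0$, and let $L$ be the martingale part of $Z$. The Hessian of $\cosh(\theta|x|)$ is at most $\theta^2\cosh(\theta|x|)I$, so $\cosh(\theta|L_t|)e^{-\theta^2Dt/2}$ is a supermartingale. Therefore $\PP(\sup_t|L_t|\ge u)\le2e^{-u^2/2D}$. Since $|Z_t-L_t|\le\sqrt D$,
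\[
\PP(\tau\le1)\le2e^{-2y}\le e^{-y}.
\]

Replace $f_t$ by $f_t1_{\{t<\tau\}}$, and call the new spot covariance $\tilde\Sigma$. This does not change $\Delta(\varphi)$ outside $\{\tau\le1\}$. Let $\rho$ be the average of the point mass at $0$ and the image under $a$ of the uniform law on $[0,1]\times B$. The volume of $B$ is at most $(18\pi ey)^{D/2}\le(13\sqrt y)^D$. For $g$ as in \eqref{occ}, Lemma \ref{kry} gives
\[
\E\Big[\int_t^1g(\tilde\Sigma_s)\,ds\,\Big|\,\F_t\Big]\le g(0)+\frac3\lambda\|g\circ a\|_{L^{D+1}([0,1]\times B)}\le\frac{41\sqrt y}\lambda\|g\|_{L^{D+1}(\rho)}.
\]
Apply this to $g^r$ with $r=\log_2(41\sqrt y/\lambda)$, and use Jensen's inequality. We obtain \eqref{occ} for $\tilde\Sigma$, with $q=(D+1)r\le KyH$. Now \eqref{tail} proves the tail bound in \eqref{upper}, and integration in $y$ gives the bound on the expectation.\qed

\subsection{Spectral moments and proof of Theorem \ref{th2}}\label{s:lim}

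\begin{lem}\label{moml}
Put $\bar\Sigma_t=nC_j$ for $t\in I_j$. Then
\[
\int x^kd\mu_N=\sum_{\pi\in NC(k)}\Big(\frac Nn\Big)^{k-|\pi|}\int_{[0,1]^\pi}\prod_{V\in\pi^c}\frac1N\tr\Big(\prod_{i\in V}\bar\Sigma_{t_{\pi(i)}}\Big)dt .
\]
\end{lem}

\begin{proof}
For large $|z|$ write $B=-zQ(z)=\sum_kB_kz^{-k}$. Then $B_0=I$ and $\int x^kd\mu_N=N^{-1}\tr B_k$. Equation \eqref{mp} reads $B=I+\sum_jC_jB/(z-\tr(C_jB))$. Comparing coefficients,
\begin{equation}\label{rec}
B_k=\sum_{r=1}^k\Big(\frac Nn\Big)^{r-1}\sum_{k_1+\dots+k_r=k-r}\int_0^1\Big(\prod_{l<r}\frac1N\tr(\bar\Sigma_tB_{k_l})\Big)\bar\Sigma_tB_{k_r}\,dt .
\end{equation}
We claim that $B_k$ is given by the formula in the lemma, with the normalized trace omitted for the block of $\pi^c$ that contains $k$.

A partition $\pi\in NC(k)$ consists of a block $\{1=i_1<\dots<i_r\}$ and of non-crossing partitions $\pi_l$ of the gaps $\{i_l+1,\dots,i_{l+1}-1\}$, where $i_{r+1}=k+1$. Let $k_l$ be the size of the $l$-th gap. Then $k-|\pi|=r-1+\sum_l(k_l-|\pi_l|)$. The blocks of $\pi^c$ are those of the $\pi_l^c$, with $i_l$ adjoined to the block containing the last point of the $l$-th gap. If this gap is empty, $\{i_l\}$ is a block. The enlarged block for $l=r$ contains $k$. So the claimed expression satisfies \eqref{rec}, and the claim follows by induction.
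\end{proof}

\begin{lem}\label{cont}
Let $\mu$ and $\mu'$ be the laws defined by \eqref{mp} for deterministic matrices $C_j\ge C_j'\ge0$. Then
\[
\Big|\int\varphi\,d(\mu-\mu')\Big|\le K_\varphi\Big(\frac1N\sum_j\tr(C_j-C'_j)\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $A'_m$ be an $Nm\times nm$ matrix with independent centred Gaussian columns, where each covariance $m^{-1}C_j'\otimes I_{m\times m}$ is used $m$ times. Add an independent matrix, built in the same way from the $C_j-C_j'$, to obtain $A_m$. The system \eqref{sys} for $A_m$ is solved by $\Lambda\otimes I_{m\times m}$ and the original $g_j$, so its law is $\mu$. Likewise the law associated with $A_m'$ is $\mu'$.

Theorem \ref{th1}(a), with deterministic volatility, shows that $\E\int\varphi\,dF^{A_mA_m^*}\to\int\varphi\,d\mu$ as $m\to\infty$, and similarly for $A'_m$. Since $\E\|A_m-A_m'\|_{\rm HS}^2=m\sum_j\tr(C_j-C_j')$, the claim follows from \eqref{pert}.
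\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For a large integer $\kappa$ put $f_t^\kappa=u(\Sigma_t)f_t$, where $u(x)=\min(1,\sqrt{\kappa/x})$. The process $X^\kappa=\int f^\kappa dW$ has spot covariance $\Sigma_t\wedge\kappa$ and satisfies (A) with the same $Z$. Let $\mu_N^\kappa$ and $\Delta^\kappa$ be the associated law and error. By Theorem \ref{th1}(a), $\Delta^\kappa(\varphi)\to0$ in probability. If $H=o(N^2/\log^2N)$, the choice $y=2\log N$ and the Borel--Cantelli lemma give almost sure convergence.

To remove the truncation, put
\[
r_j=\int_{I_j}(f_t-f_t^\kappa)\,dW_t,\qquad v_j=\int_{I_j}\tr(\Sigma_t-\kappa)_+\,dt,\qquad\varepsilon_\kappa=\limsup_N\frac1N\sum_jv_j.
\]
We have $\|f_t-f_t^\kappa\|_{\rm HS}^2\le\tr(\Sigma_t-\kappa)_+$. Stopping when the integral that defines $v_j$ reaches $1$, we obtain
\[
\E\big[|r_j|^2\wedge1\,\big|\,\F_{(j-1)/n}\big]\le2\,\E\big[v_j\wedge1\,\big|\,\F_{(j-1)/n}\big].
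\]
Azuma's inequality and the Borel--Cantelli lemma give $\limsup_NN^{-1}\sum_j(|r_j|^2\wedge1)\le2\varepsilon_\kappa$ almost surely. Now use the rank bound in \eqref{pert} for the columns with $|r_j|>1$, and the Hilbert--Schmidt bound for the other columns and for the drift. Together with Lemma \ref{cont}, this yields
\[
\limsup_N|\Delta(\varphi)-\Delta^\kappa(\varphi)|\le3K_\varphi(\varepsilon_\kappa+\sqrt{\varepsilon_\kappa})\qquad\text{almost surely}.
\]
By (i), $\varepsilon_\kappa\to0$. Hence $\Delta(\varphi)\to0$ in the asserted sense. Also by (i), the means $\int x\,d\mu_N=N^{-1}\int_0^1\tr\Sigma_tdt$ are almost surely bounded, so $(\mu_N)$ is almost surely tight. Taking a countable dense family of test functions, and passing to subsequences in the case of convergence in probability, we get the first assertion.

Assume (ii). By Lemma \ref{moml}, Fubini's theorem and dominated convergence, the moments of $\mu_N^\kappa$ converge almost surely to the right side of \eqref{mom}. The supports lie in $[0,4\kappa^2]$, so $\mu_N^\kappa$ converges weakly to a law $F_\kappa$ with these moments. Lemma \ref{cont} gives
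\[
\limsup_N\Big|\int\varphi\,d\mu_N-\int\varphi\,dF_\kappa\Big|\le K_\varphi\sqrt{\varepsilon_\kappa}.
\]
Thus $\int\varphi\,d\mu_N$ is almost surely a Cauchy sequence. By tightness, $\mu_N$ converges weakly to a probability measure $F$, and $F_\kappa\to F$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}(b)}\label{s:low}

We first reduce the claim to the second moment. Let $b=0$ and $\|\Sigma_t\|\le\kappa$, and let $A$ be the matrix with columns $x_j$. For unit vectors $u,v$, the variable $u^*Av$ is a stochastic integral with quadratic variation at most $\kappa/n$. A union bound over $\frac14$-nets of the two unit spheres gives
\[
\PP(\|\XN\|>y)\le9^{N+n}e^{-ny/(8\kappa)}.
\]
Choose a large constant $R\ge4\kappa^2$ and $\varphi\in C_c^\infty(\R)$ with $0\le\varphi(x)\le x^2$ and $\varphi(x)=x^2$ on $[0,R]$. Then $\E\Delta(\varphi)=\E\Delta(x^2)+O(e^{-n})$.

By Lemma \ref{moml}, $N\int x^2d\mu_N=\tr\big((\sum_jC_j)^2\big)+\sum_j(\tr C_j)^2$. On the other hand,
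\[
\tr\big((\XN)^2\big)=\sum_j(\tr C_j+\tr Y_j)^2+2\sum_{i<j}(x_i^*x_j)^2,
\]
and $\E(x_i^*x_j)^2=\E\tr((C_i+Y_i)C_j)$ for $i<j$. Both $\tr(C_j^2)$ and $\E(\tr Y_j)^2$ are at most $K/n$, the latter by the It\^o representation in the proof of Lemma \ref{quad}. Therefore
\begin{equation}\label{bias}
N\,\E\Delta(\varphi)=2\sum_{i<j}\E\tr(Y_iC_j)+2\sum_j\E[\tr C_j\tr Y_j]+O(1).
\end{equation}

We give two models, one for each sum. In both, $W=(W',B)$ with independent Brownian motions $W'$ and $B$ of dimensions $N$ and $D$, and $dX_t=\Sigma_t^{1/2}dW'_t$.

\medskip
{\it Case 1: $H<2048N$.} We construct a model in which \eqref{bias} is at least $\sqrt N/K$ for large $N$. It is enough to take $D=1$ and $Z$ a standard Brownian motion, since independent Brownian coordinates can be appended.

On the interval $I_j=(u,u+2\delta]$, where $\delta=1/(2n)$, put
\[
x(t)=W'_t-W'_u,\qquad\xi_t=\int_u^t\frac{x(s)^*}{|x(s)|}\,dW'_s,
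\]
and let $\epsilon\in\{-1,1\}$ be the sign of $\cos(\sqrt nZ_u)$. Starting from $Z_0=0$, define
\[
\begin{array}{lll}
dZ_t=\epsilon\,d\xi_t,&\Sigma_t=I&\text{on }(u,u+\delta],\\[2pt]
dZ_t=dB_t,&\Sigma_t=\big(1+\frac12\sin(\sqrt nZ_t)\big)I&\text{on }(u+\delta,u+2\delta].
\end{array}
\]
By L\'evy's characterization $\xi$ and $Z$ are Brownian motions, so (A) holds. Each $C_j$ is a multiple of $I$, and the $\tr Y_i$ are martingale differences. Hence the first sum in \eqref{bias} is bounded in absolute value by $\frac\kappa n\sum_j\E|\sum_{i<j}\tr Y_i|\le K$.

For the second sum, condition on $\F_{u+\delta}$ and on $B$. Then $C_j$ is known, and the conditional mean of $\tr Y_j$ is
\[
L=|x(u+\delta)|^2-N\delta=2\int_u^{u+\delta}|x(t)|\,d\xi_t.
\]
Consequently
\[
\E[\tr C_j\tr Y_j]=\frac N2\int_{u+\delta}^{u+2\delta}\E[L\sin(\sqrt nZ_t)]\,dt=\frac Nn(1-e^{-1/4})\,\E[L\sin(\sqrt nZ_{u+\delta})].
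\]
Let $L'=2\int_u^{u+\delta}\sqrt{N(t-u)}\,d\xi_t$. Since $\E\big(|x(t)|-\sqrt{N(t-u)}\big)^2\le2(t-u)$, we have $\E(L-L')^2\le n^{-2}$. The pair $(L',\xi_{u+\delta})$ is centred Gaussian and independent of $\F_u$. Gaussian integration by parts gives
\[
\E[L'\sin(\sqrt nZ_{u+\delta})]=\tfrac43\sqrt{Nn}\,\delta^{3/2}e^{-1/4}\,\E|\cos(\sqrt nZ_u)|.
\]
As $\E|\cos(\sqrt nZ_u)|\ge\E\cos^2(\sqrt nZ_u)\ge\frac12$, each term of the second sum in \eqref{bias} is at least $n^{-1/2}/K-K/n$. This proves the claim in Case 1.

\medskip
{\it Case 2: $H\ge2048N$.} Here $Z$ stores a description of the first half of the sample. Put $m=\lfloor n/2\rfloor$, $r=\min(N,\lfloor H/(2048N)\rfloor)$ and $\Sigma_t=I$ for $t<3/4$. Let $\mathbb V$ be the space of symmetric matrices supported on $\lfloor N/r\rfloor$ fixed disjoint diagonal blocks of size $r\times r$. Let $Y$ be the orthogonal projection of $\sum_{i\le m}Y_i$ onto $\mathbb V$.

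Each block of $Y$ has the law of $(\Xi\Xi^*-mI)/n$, where $\Xi$ is an $r\times m$ standard Gaussian matrix. We have $\E\tr\big((\Xi\Xi^*-mI)^2\big)=mr(r+1)$. Since $r\le Km$, we also have $\E\|\Xi\Xi^*-mI\|^4\le K(mr)^2$ by \cite[Theorem 4.6.1]{Ve}. Thus $\E\tr Y^2\ge r/K$ and $\E\tr Y^4\le Kr^2/N$, and H\"older's inequality gives
\begin{equation}\label{nuc}
\E\tr|Y|\ge\frac{(\E\tr Y^2)^{3/2}}{(\E\tr Y^4)^{1/2}}\ge\frac{\sqrt{Nr}}K .
\end{equation}

Let $\mathcal U$ be a $\frac12$-net of the operator norm unit ball of $\mathbb V$, with $|\mathcal U|\le5^{Nr}\le e^{H/1024}$. Let $U\in\mathcal U$ maximize $\tr(YU)$. Then $\tr(YU)\ge\frac12\tr|Y|$.

By comparison of volumes, the ball of radius $\sqrt{D/2}$ in $\R^D$ contains at least $\lambda^{-D/4}$ points at mutual distance at least $\lambda^{1/4}\sqrt{D/2}$. For $\lambda\le1/2$ we have $\lambda^{-D/4}\ge e^{H/10}$, so there is an injection $\iota$ of $\mathcal U$ into these points. Define
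\[
Z_t=\sqrt\lambda\,B_t+(t-m/n)_+\,\iota(U).
\]
This process satisfies \eqref{ell}. For $t\ge3/4$ let $U_t$ be the element $U'\in\mathcal U$ that minimizes $|Z_t-(t-m/n)\iota(U')|$, with ties broken in a fixed order. Put $\Sigma_t=I+\frac12U_t$. Then (A) holds.

The process $B$ is independent of $Y$, and $t-m/n\ge1/4$. A union bound over the wrong elements of $\mathcal U$, the Gaussian tail bound and the inequality $\lambda^{-1/2}\ge\frac12\log(e/\lambda)$ give
\[
\PP(U_t\ne U\,|\,Y)\le|\mathcal U|\exp\Big(-\frac{D}{256\sqrt\lambda}\Big)\le e^{-H/1024}\le e^{-2}.
\]
Hence $\E\tr(YU_t)\ge(\frac12-2e^{-2})\,\E\tr|Y|\ge\frac15\E\tr|Y|$.

Given $B$ and $(W'_t)_{t\le m/n}$, all $C_j$ are known and the $Y_i$ with $i>m$ are centred. For $i\le m$ we have $C_i=I/n$ and $\E Y_i=0$. So the second sum in \eqref{bias} vanishes, and by \eqref{nuc}
\[
N\,\E\Delta(\varphi)=\int_{3/4}^1\E\tr(YU_t)\,dt+O(1)\ge\frac{\sqrt{Nr}}K-K.
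\]
Finally $\sqrt{Nr}\ge\min(N,\sqrt H/64)$, which proves the claim in Case 2.\qed

\end{document}
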